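# No Clean Dataset Is Safe: the leakage floor of noisy gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The BadGD framework of Wang and Cheng asks how strongly one trigger, added to a given clean dataset, can distort a noisy gradient step. We determine the best guarantee of this kind that can hold on **every** clean dataset when a whole training run is performed and only the final model is released. Consider clipped noisy gradient descent with $n$ records, $d$ parameters, $T$ steps and noise multiplier $\sigma$. The best attack on the least vulnerable dataset has membership advantage

$$\Theta\big(\min\{1,\ \sqrt T/\sigma,\ 1/\sigma+\mu_*\}\big),$$

where $\mu_*=d/n$ for least squares and $\mu_*=\sqrt d/n$ for general losses. The lower bound uses one example crafted from one checkpoint, and assumes no convexity, smoothness, convergence or accuracy.

The floor also applies to triggers fixed before training. For general losses and $\sigma\ge1/\mu_*$, the smallest time-uniform KL leakage of any dataset is asymptotically $d/(2n^2)$, including the constant. At a prescribed horizon, a fixed record with a random loss reaches the floor up to a factor $\log T$.

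## 1 Introduction

A trigger has to compete with the clean data. It pushes the weights with one clipped gradient, while $n$ other gradients can push back. Within a single step there is no time for this response. That is the setting of BadGD [1], where the clean and bad updates are Gaussians with a common covariance and the Max GradDistWarp Trigger maximizes the distance between their means.

Over a whole run the response matters. Final-model audits are often much weaker on real data than on data with zero gradients [9]. Known lower bounds let the attacker choose the clean data or the loss [4, 7, 8], so they do not cover the situation in BadGD, where the clean dataset is given. This raises a question:

> *How much leakage can one trigger force on every clean dataset?*

We answer it with matching bounds.

| Result | Clean dataset | Trigger | Leakage of the final model |
|---|---|---|---|
| Theorem 1 | every | one example, inserted late | advantage $\gtrsim\min\{1,\sqrt T/\sigma,1/\sigma+\mu_*\}$ |
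| Theorem 2 | every | one fixed example | KL $\gtrsim\min\{T/\sigma^2,\mu_*^2\}$ in each doubling window |
| Theorem 3 | every | one fixed record, general loss | the floor up to $\log T$, at a prescribed horizon |
| Theorem 4 | explicit | every attack | matches Theorem 1 for all $n,d,T,\sigma$ |
| Theorem 5 | explicit | every attack | matches the long-run constant in Theorem 2 |

While the advantage is small, no dataset can therefore stop its $\sqrt T/\sigma$ growth before about $\sigma^2\mu_*^2$ steps. More noise delays the floor $\mu_*$ but cannot remove it.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 gives the attacks, Section 5 gives the matching datasets, and Section 6 concludes.

## 2 Related Works

**Noisy gradient descent.** Hiding intermediate iterates improves the privacy of DP-SGD [2] for smooth convex losses, given a bounded domain or strong convexity [3, 4, 5, 6]. Lower bounds exhibit one bad instance [4, 7, 8, 9]. We instead minimize over instances. Theorem 5 adapts the shift argument of [3, 4, 5]. Theorem 4 uses a functional inequality for the iterates, an idea from [6], and Poincaré contraction under Gaussian smoothing, as in [19].

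**Privacy auditing.** The closest theorem is due to Andrew et al. [11]. They show that random canaries audit a *single* Gaussian release tightly when the clean sum has norm $o(\sqrt d)$. Cebere et al. [12] observe that a random coordinate gives tight final-model audits on large models but not on small ones, and explain this heuristically. Our bounds cover many steps, allow the clean gradients to react to the trigger, and give the tight dependence on dimension.

Using low-variance feature directions goes back to ClipBKD [10]. Defenses that filter out the canary [13] change the algorithm and are outside our scope. The privacy budget bound $0.69+\ln(\delta-\Phi(\mu/2))$ in [1, Lemma 11] is never positive, and we do not use it.

**Tracing and signalling.** The rates $\sqrt d/n$ and $d/n$ are familiar from tracing attacks [14, 15]. Those results need an accurate estimator and random data, while ours need neither. The phase trick in Theorem 1 is a form of modulo precoding against known interference [17]. Theorem 2 is a noisy, non-stationary version of reading a record from an optimality condition [16]. Its constant comes from the identity behind the norm of the Cesàro operator [18].

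## 3 Problem Setup

### 3.1 Notations

Without a bound on the trigger's gradient, even one step can be distorted arbitrarily. We therefore use per-record clipping, as in [2]. Identify each record with its differentiable loss $\ell_i:\mathbb R^d\to\mathbb R$, and write $|\cdot|$ for the Euclidean norm.

**Definition 1 (Noisy gradient descent).** For a clean dataset $D_0$ of $n$ records, let

$$F(w)=-\sum_{i=1}^n\operatorname{clip}(\nabla\ell_i(w)),\qquad \operatorname{clip}(g)=\frac{g}{\max\{1,|g|\}}.$$

With independent $\xi_t\sim N(0,I_d)$, training runs

$$w_0=0,\qquad w_{t+1}=w_t+F(w_t)+g_t+\sigma\xi_t. \tag{1}$$

The clean run has $g_t=0$.

Any constant learning rate, clipping norm and public normalizing denominator reduce to (1) by rescaling weights and losses. This rescaling preserves the class of square losses.

**Definition 2 (Dataset classes).** In the *general class*, losses are arbitrary and $\mu_*=\sqrt d/n$. In the *least-squares class*, $\ell_i(w)=(y_i-\langle w,x_i\rangle)^2$ and $\mu_*=d/n$. In both, set

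$$M=\min\{1,\ \sqrt T/\sigma,\ 1/\sigma+\mu_*\}.$$

### 3.2 Attack Objectives

Let $P_T$ and $Q_T$ be the laws of $w_T$ in the clean and attacked runs. We study

$$\mathrm{Adv}_T=\mathrm{TV}(Q_T,P_T),\qquad \mathrm{KL}_T=\mathrm{KL}(Q_T\|P_T).$$

If $f$ is the tradeoff function of this pair, then $\mathrm{Adv}_T=\sup_\alpha(1-\alpha-f(\alpha))$. An $(\varepsilon,\delta)$ guarantee for the pair requires $\varepsilon\ge2(\mathrm{Adv}_T-\delta)$. Every Rényi divergence of order above one is at least $\mathrm{KL}_T$.

### 3.3 Triggers as Data Poisoning Attacks

**Definition 3 (Attacks and triggers).**

- An *attack* chooses $g_t$ with $|g_t|\le1$ from $w_0,\dots,w_t$ and independent randomness.
- A *fixed trigger* is one record $v$ present throughout, so $g_t=-\operatorname{clip}(\nabla\ell_v(w_t))$.
- A *late trigger* is absent before some step $s$. It is then chosen from the checkpoint $w_s$, like $v^*(w)$ in [1], and stays unchanged.

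Fixed triggers give ordinary neighboring datasets. For a late trigger, the auditor sees neither the checkpoint nor which record was chosen.

**Lemma 1 (Quiet subspace).** Every clean dataset has a subspace $E$, with dimension $k$ and orthogonal projection $\Pi$, such that $|\Pi F(w)|\le a$ for all $w$. One can take $(k,a)=(d,n)$ in the general class, and $k\ge d/2$, $a=n\sqrt{2/d}$ for least squares. In both cases $a/\sqrt k\le2/\mu_*$.

*Proof.* The general case is immediate. For least squares, let $U$ have columns $x_i/|x_i|$, omitting zero features. Then $F(w)=Us$ for some $s$ with $|s|^2\le n$. Since $\operatorname{tr}UU^\top\le n$, at least $d/2$ eigenvalues of $UU^\top$ are at most $2n/d$. Let $E$ be spanned by their eigenvectors. ∎

Call the attack $g_t=u$, for a unit vector $u$, a *push*.

**Lemma 2 (Pushes come from examples).** A finite lower bound on $\mathrm{Adv}_T$ or $\mathrm{KL}_T$ for pushes $\pm u$ holds, up to an arbitrarily small error, for the square-loss examples $(u,\pm Y)$ with $Y$ large.

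*Proof.* The example gives $g_t=\pm u$ while $|\langle w_t,u\rangle|\le Y-1/2$. The laws of $w_T$ therefore converge in total variation as $Y\to\infty$, and KL is lower semicontinuous. ∎

## 4 The Leakage Floor

This section gives three attacks that work on every clean dataset. Below, $c$ and $C$ denote positive universal constants.

### 4.1 Distort the Final Model via a Late Trigger

**Theorem 1.** Let $n,d,T\ge1$ and $\sigma>0$. Every clean dataset in either class admits a late square-loss trigger with $\mathrm{Adv}_T\ge M/210$.

*Proof.* See Section A.1. ∎

The trigger follows two principles.

1. **Act before the clean data can respond.** Along a random direction $u\in E$, the clean force is $O(1/\mu_*)$. Over a small multiple of $\sigma^2\mu_*^2$ steps, its effect is smaller than the noise.
2. **Signal through a phase.** The checkpoint may be so dispersed that a shift is invisible. The attacker chooses the sign of the label to increase $\sin(\omega\langle u,w\rangle+\varphi)$, which the auditor can evaluate at $w_T$.

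### 4.2 Distort the Final Model via a Fixed Example

**Theorem 2.** Fix $\sigma>0$ and a clean dataset in either class.

(a) For every $T_1\ge1$, there are a horizon $T\in[T_1,2T_1]$ and a fixed square-loss trigger with $\mathrm{KL}_T\ge c\min\{T/\sigma^2,\mu_*^2\}$.

(b) With the supremum over fixed square-loss triggers,

$$\limsup_{T\to\infty}\ \sup_v\ \mathrm{KL}_T\ \ge\ \frac{d}{2(n+1)^2}.$$

*Proof.* See Section A.2. ∎

A persistent push either moves the weights or is opposed by the clean gradient. The statistic $\langle u,w_T/T-F(w_T)\rangle$ detects both outcomes.

### 4.3 Distort the Final Model via a Random Loss

Theorem 2 chooses the horizon within a window, because early and late effects of a push can cancel at a particular time. The next trigger avoids this cancellation. Its loss is a random landscape that looks different in each new region that training visits.

**Theorem 3.** Consider the general class, and put $N=\min\{T,\sigma^2d/n^2\}$. Suppose $T\ge3$, $d\ge C\log T$ and $N\ge C\log^2T$. Every clean dataset admits a fixed trigger with a smooth loss such that

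$$\mathrm{Adv}_T\ \ge\ c\min\left\{1,\ \frac{\min\{\sqrt T/\sigma,\ \sqrt d/n\}}{\log T}\right\}.$$

*Proof.* See Section A.3. ∎

The distribution of this trigger does not depend on the clean records. The auditor only evaluates its loss at a rounding of $w_T$.

## 5 Identify the Least Vulnerable Datasets

We now construct datasets with convex losses on which no attack beats these bounds.

### 5.1 Construct a Dataset with the Optimal Order

Both constructions give

$$F_j(w)=-\max\{-b,\min\{b,w_j\}\},\qquad 1/b\le2\mu_*. \tag{2}$$

- **Least squares, $n\ge d$.** Let $b=\lfloor n/d\rfloor$. Take $b$ copies of $(e_j/\sqrt{2b},0)$ for each $j$, and fill the remaining places with $(0,0)$.
- **General losses.** Let $b=n/\sqrt d$. Take $n$ copies of $\frac1n\sum_jH_b(w_j)$, where $H_b$ is the Huber function with $H_b'(x)=\max\{-b,\min\{b,x\}\}$.

For least squares with $n<d$, take any dataset.

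**Theorem 4.** On these datasets, every attack satisfies $\mathrm{Adv}_T\le20M$, for all $T$ and $\sigma$. Hence, in both classes,

$$\frac M{210}\ \le\ \inf_{D_0}\ \sup_{\text{late triggers}}\mathrm{Adv}_T\ \le\ \inf_{D_0}\ \sup_{\text{attacks}}\mathrm{Adv}_T\ \le\ 20M.$$

*Proof.* See Section B.1. ∎

Re-crafting the trigger at every step, or injecting arbitrary clipped gradients, thus improves the guarantee of Theorem 1 by at most a constant factor.

### 5.2 Construct a Dataset with the Optimal Constant

Take $n$ copies of the mean-estimation loss $\lambda|w|^2/(2n)$. We choose $\lambda$ so that typical gradients lie just below the clipping norm.

**Theorem 5.** Fix $\mu>0$ and $\sigma\ge1/\mu$. Let $n\to\infty$ with $d/n^2\to\mu^2$. In the general class,

$$\inf_{D_0}\ \sup_{T\ge1}\ \sup_v\ \mathrm{KL}_T\ \longrightarrow\ \frac{\mu^2}{2}.$$

The limit is the same whether $v$ ranges over fixed square-loss triggers or over all attacks.

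*Proof.* See Section B.2. ∎

## 6 Conclusion

The strongest BadGD-type guarantee valid for all clean datasets has order $M$. Its noise-independent floor is $d/n$ for least squares and $\sqrt d/n$ for general losses. Theorems 2 and 3 also limit any data-dependent privacy accountant that must protect an arbitrary added record.

The results concern full-batch training without projection or an unclipped regularizer, and the square-loss triggers use large labels. For a fixed nonlinear architecture they supply gradient canaries, which need not be realizable by inputs. We do not know whether the logarithm in Theorem 3 is necessary, or whether a fixed square-loss example reaches the least-squares floor at every horizon.

## A Proof Details for Section 4: The Leakage Floor

Throughout, $\|\cdot\|$ is the $L^2$ norm of a random vector. We use the following standard facts; see [20] for the first three.

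- **Entropy duality.** If $\mathbb E_Pe^h\le1$, then $\mathbb E_Qh\le\mathrm{KL}(Q\|P)$.
- **Gaussian concentration.** Let $Z$ be a $\sigma$-Lipschitz function of a standard Gaussian vector, or the supremum of a continuous centered Gaussian process on a compact set with variances at most $\sigma^2$. Then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2\sigma^2/2}$.
- **Dudley's bound.** A centered Gaussian process on a subset of $\mathbb R^m$ of diameter $O(1)$, with $O(1)$-Lipschitz increments in $L^2$, has expected supremum $O(\sqrt m)$.
- **Anderson's inequality.** Among balls of a given radius, the centered one has the largest centered Gaussian measure.

Also, by the chain rule and data processing, any drifts $g_t$ in (1) that are determined before $\xi_t$ is drawn satisfy

$$\mathrm{KL}_T\le\frac1{2\sigma^2}\sum_{t<T}\mathbb E|g_t|^2. \tag{3}$$

In A.1 and A.2, $u$ has independent uniform coordinates $\pm1/\sqrt k$ in an orthonormal basis of $E$. Thus $|u|=1$, and for $z\in E$,

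$$\mathbb E\langle u,z\rangle^2=|z|^2/k,\qquad \mathbb Ee^{\langle u,z\rangle}\le e^{|z|^2/(2k)}. \tag{4}$$

### A.1 Proof of Theorem 1

**The attack.** Fix a length $\tau\le T$ and a frequency $\omega$, and let $s=T-\tau$. Draw $u$ and an independent uniform phase $\varphi\in[0,2\pi)$. Put

$$\theta=\omega\langle u,w_s\rangle+\varphi\pmod{2\pi},\qquad v=\operatorname{sign}(\cos\theta)\,u,$$

and push by $v$ from step $s$ onward. The auditor computes $Z=\sin(\omega\langle u,w_T\rangle+\varphi)$, which has mean zero in the clean run.

The variables $u,w_s,\theta$ are independent and $\theta$ is uniform. Since $u$ is symmetric, $v,w_s,\theta$ are also independent, and $v$ has the law of $u$. With $\Delta=w_T-w_s$,

$$Z=\sin\theta\,\cos(\omega\langle v,\Delta\rangle)+|\cos\theta|\,\sin(\omega\langle v,\Delta\rangle).$$

The pair $(v,\Delta)$ is independent of $\theta$, so the attacked mean of $Z$ is $\frac2\pi\mathbb E\sin(\omega\langle v,\Delta\rangle)$. As $|Z|\le1$, some deterministic choice of $(u,\varphi)$ gives

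$$\mathrm{Adv}_T\ge\frac1\pi\,\mathbb E\sin(\omega\langle v,\Delta\rangle). \tag{5}$$

**Several steps.** Let $\nu=\min\{1,\sqrt T/\sigma,\mu_*/10\}$, and suppose $\nu\ge1/\sigma$. Choose

$$\tau=\lfloor\sigma^2\nu^2\rfloor,\qquad \omega=\frac1{\sigma\sqrt\tau},\qquad m=\frac{\sqrt\tau}{\sigma}\in[\nu/\sqrt2,\nu].$$

In a clean run independent of $v$, put

$$G=\tau^{-1/2}\sum_{t=s}^{T-1}\langle v,\xi_t\rangle,\qquad A=\omega\sum_{t=s}^{T-1}\langle v,F(w_t)\rangle.$$

Then $G\sim N(0,1)$ and $\omega\langle v,\Delta\rangle=G+A$. Lemma 1 and (4) give $\|A\|\le ma/\sqrt k\le1/5$.

The attacked path has likelihood ratio $\mathcal L=e^{mG-m^2/2}$ with respect to the clean path. Symmetry of $v$ gives $\mathbb E\sin(G+A)=0$. The expectation in (5) therefore equals

$$\begin{aligned}
\mathbb E[(\mathcal L-1)\sin(G+A)]
&\ge\mathbb E[(\mathcal L-1)\sin G]-\|\mathcal L-1\|\,\|A\|\\
&\ge e^{-1/2}\sin m-\tfrac15\sqrt{e^{m^2}-1}\ \ge\ 0.24\,m,
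\end{aligned}$$

where we used $m\le1$. Hence $\mathrm{Adv}_T\ge\nu/20$.

**One step.** For any $\sigma$, take $\tau=1$ and $\omega=\min\{1,1/\sigma\}$. Replace $w_s$ by $w_s+F(w_s)$ in the definitions of $\theta$ and $\Delta$. Then $\Delta=v+\sigma\xi_s$, and (5) gives

$$\mathrm{Adv}_T\ge\pi^{-1}e^{-\omega^2\sigma^2/2}\sin\omega\ge\tfrac17\min\{1,1/\sigma\}.$$

If $\nu<1/\sigma$, this is also at least $\nu/20$.

Since $M\le\min\{1,1/\sigma\}+10\nu$, the better attack has advantage at least $M/207$. Lemma 2 completes the proof. ∎

### A.2 Proof of Theorem 2

Push by $u$ from the start, and fix $1\le T_1<T_2$. Let $K$ be the largest value of $\mathrm{KL}_t$ over $t\in[T_1,T_2]$ and the finitely many values of $u$. Expectations below refer to the attacked run with random $u$.

**Correlations force leakage.** Let $Z=Z(w_t)\in E$ be square integrable, with $t\in[T_1,T_2]$. In the clean run $u$ is independent of $w_t$. Entropy duality for the joint laws of $(u,w_t)$, together with (4), gives

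$$\theta\,\mathbb E\langle u,Z\rangle-\frac{\theta^2\|Z\|^2}{2k}\le K\qquad\text{for all }\theta\in\mathbb R.$$

Optimizing over $\theta$,

$$|\mathbb E\langle u,Z\rangle|\le\sqrt{2K/k}\ \|Z\|. \tag{6}$$

**Force balance.** Write

$$\bar w_t=\frac{\Pi w_t}t,\qquad F_t=\Pi F(w_t),\qquad z_t=\bar w_t-F_t,\qquad \lambda_t=\frac1{t+1}.$$

Unmarked sums run over $T_1\le t<T_2$, and $H=\sum\lambda_t$. By (1),

$$\bar w_{t+1}-\bar w_t=\lambda_t(u+\sigma\Pi\xi_t-z_t).$$

Take inner products with $u$, take expectations, and sum:

$$H=\sum\lambda_t\,\mathbb E\langle u,z_t\rangle+\mathbb E\langle u,\bar w_{T_2}\rangle-\mathbb E\langle u,\bar w_{T_1}\rangle. \tag{7}$$

**Size of the statistics.** Let $f_t=\frac1t\sum_{s<t}F_s$. Then $|f_t|\le a$ and

$$\|\bar w_t-f_t\|\le\eta:=1+\sigma\sqrt{k/T_1}.$$

Since $f_{t+1}=(1-\lambda_t)f_t+\lambda_tF_t$,

$$\begin{aligned}
\lambda_t(1-\lambda_t)|F_t-f_t|^2&=(1-\lambda_t)|f_t|^2+\lambda_t|F_t|^2-|f_{t+1}|^2\\
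&\le|f_t|^2-|f_{t+1}|^2+\lambda_ta^2.
\end{aligned}$$

Summing gives $\sum\lambda_t|F_t-f_t|^2\le(1+1/T_1)(H+1)a^2$. By Cauchy–Schwarz,

$$\sum\lambda_t\|z_t\|\le(1+1/T_1)(H+1)a+H\eta.$$

Also $\|\bar w_t\|\le a+\eta$. Applying (6) to each term of (7) yields

$$\sqrt{2K}\ \ge\ \frac H{H+3}\cdot\frac{T_1}{T_1+1}\cdot\left(\frac{a+1}{\sqrt k}+\frac\sigma{\sqrt{T_1}}\right)^{-1}. \tag{8}$$

For (b), use $(k,a)=(d,n)$, which is valid in both classes. Let $T_2\to\infty$ and then $T_1\to\infty$.

For (a), take $T_2=2T_1$, so $H\ge1/2$. In the general class, and for least squares with $d\le n$, we have $a\ge1$. Thus $(a+1)/\sqrt k\le4/\mu_*$, and (8) proves the claim. For least squares with $d>n$, a push orthogonal to all features has $\mathrm{KL}_T=T/(2\sigma^2)$.

Lemma 2 turns these pushes into examples. ∎

### A.3 Proof of Theorem 3

**The trigger.** Put

$$\Lambda=\log T,\qquad \tau=\frac N{10^6\Lambda},\qquad L=\sigma\sqrt{d\tau}.$$

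Taking the constant $C$ in the theorem large makes $T$, $d/\Lambda$ and $\tau/\Lambda$ exceed any required constant.

Let $\psi$ be the smooth centered Gaussian field with covariance

$$K(w,w')=\exp\big(-|w-w'|^2/(2L^2)\big).$$

The trigger has loss $-\beta\psi$, where $\beta=L/(C_1\sqrt{d\Lambda})$ for a universal constant $C_1$ chosen below.

Fix an $L$-net $\mathcal N$ of the ball of radius $LT$ with at most $T^{2d}$ points. Let $y$ be the point of $\mathcal N$ nearest to $w_T$. The auditor computes $Z=\psi(y)$.

Let $P$ and $Q$ be the clean and attacked joint laws of the field and the path. Under $P$ these are independent, so $Z\sim N(0,1)$.

**Step 1: integration by parts.** Under $P$, condition on the path and on $\psi^\perp=\psi-ZK(\cdot,y)$. Then $Z$ is still standard normal. The likelihood ratio $dQ/dP$ depends on $Z$ through

$$g_t=\operatorname{clip}\big(\beta\nabla\psi^\perp(w_t)+\beta Z\nabla K(w_t,y)\big),$$

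and is bounded and Lipschitz in $Z$. Its logarithmic derivative is

$$R=\frac1\sigma\sum_{t<T}\langle\xi_t,\partial_Zg_t\rangle,$$

where $\xi_t$ is the noise of the attacked run. For $f(z)=e^{-z^2/2}$, Gaussian integration by parts gives

$$\mathbb E_Q[2Zf(Z)]=\mathbb E_Q[f(Z)R]. \tag{9}$$

Set

$$x_t=\frac{w_t-y}L,\qquad K_t=e^{-|x_t|^2/2},\qquad \zeta_t=\frac{\xi_t}{\sqrt{d\tau}},\qquad m=\frac\beta{\sigma^2}=\frac{\sqrt N}{10^3C_1\sigma\Lambda}.$$

Clipping is 1-Lipschitz and $|\nabla K|\le1/L$, so always $|R|\le m\sum_t|\zeta_t|$. If $\beta|\nabla\psi|<1$ along the path, then

$$R=-m\sum_{t<T}K_t\langle x_t,\zeta_t\rangle. \tag{10}$$

Finally, $x_{t+1}-x_t=\zeta_t+b_t$, where $n\le\sigma\sqrt{d/N}$ gives

$$|b_t|\le\frac{2n}L\le\frac{0.002}{\tau\sqrt\Lambda}.$$

**Step 2: a good event.** Under $Q$, the following four statements hold together with probability at least $1-T^{-10}$.

(i) *For all $t<T$, $\frac1{2\tau}\le|\zeta_t|^2\le\frac2\tau$.*

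This fails with probability at most $2Te^{-cd}$. It implies $0.4/\tau\le|x_{t+1}-x_t|^2\le4/\tau\le1$. Hence $|w_t|\le LT$ for all $t\le T$, and $|x_T|\le1$.

(ii) *$\beta|\nabla\psi|<1$ on the ball of radius $LT$.*

Consider the process $(x,e)\mapsto L\langle e,\nabla\psi(Lx)\rangle$ with $|e|\le1$. Its variances are at most one, and its $L^2$ increments are at most $|e-e'|+\sqrt3|x-x'|$. Its expected supremum over a unit ball of $x$ is therefore $O(\sqrt d)$. Concentration and a union bound over $\mathcal N$ bound the failure probability by $T^{-d}$ for a suitable $C_1$.

(iii) *$\sum_tK_t\langle x_t,\zeta_t\rangle^2\le\frac1{d\tau}\big(2\sum_tK_t|x_t|^2+12d\Lambda\big)$.*

First fix $y\in\mathcal N$. The weights $q_t=K_t|x_t|^2\le1$ are then determined before $\xi_t$. The left side equals $\sum q_tG_t^2/(d\tau)$ for conditionally standard normal $G_t$. For $q\in[0,1]$,

$$\mathbb Ee^{qG^2/4}=(1-q/2)^{-1/2}\le e^{q/2}.$$

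So $\exp\sum(q_tG_t^2/4-q_t/2)$ has mean at most one. Markov's inequality and a union bound over $\mathcal N$ give failure probability at most $T^{-d}$.

(iv) *$|w_T|\ge3L$.*

Over the last $\lceil50\tau\rceil\le T$ steps, the $b_t$ sum to a vector of norm at most one. Condition on the state before these steps. Anderson's inequality bounds the failure probability by $\Pr(\chi_d^2\le16d/50)\le e^{-cd}$.

**Step 3: $R$ is positive on the good event.** Suppose $|x_t|\le4\sqrt\Lambda$. Then $K_{t+1}=K_te^s$, where

$$s=-\langle x_t,\zeta_t\rangle-\langle x_t,b_t\rangle-\tfrac12|x_{t+1}-x_t|^2.$$

Here $|s|\le1$, $|\langle x_t,b_t\rangle|\le0.008/\tau$ and $s^2\le3\langle x_t,\zeta_t\rangle^2+13/\tau^2$. Using $e^s\le1+s+s^2$,

$$K_{t+1}-K_t\le K_t\left(-\langle x_t,\zeta_t\rangle+3\langle x_t,\zeta_t\rangle^2-\frac1{10\tau}\right)+T^{-3}. \tag{11}$$

If $|x_t|>4\sqrt\Lambda$, then $K_{t+1}$, $K_t(1+|x_t|)$ and $K_t|x_t|^2$ are all at most $T^{-4}$. So (11) holds at these times too, and

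$$\sum_tK_t|x_t|^2\le16\Lambda\sum_tK_t+1.$$

Sum (11) over $t<T$, and apply (10) and (iii):

$$\frac Rm\ge K_T-K_0+\left(\frac1{10}-\frac{96\Lambda}d\right)\frac1\tau\sum_tK_t-\frac{37\Lambda}\tau-T^{-2}.$$

The bracket is nonnegative. By (i), $K_T\ge e^{-1/2}$. By (i) and (iv), $|y|\ge2L$, so $K_0\le e^{-2}$. Hence $R\ge0.4m$.

**Step 4: the test.** Since $\|R\|\le mT$, the bad event contributes at most $mT^{-4}$ to $\mathbb E_Q|R|$. Equation (9) gives

$$\mathbb E_Q[2Zf(Z)]\ge m\big(0.4\,\mathbb E_Qf(Z)-0.01\big).$$

Let $\delta$ be the total variation distance between the laws of $Z$ under $P$ and $Q$. We have $\mathbb E_Pf(Z)=1/\sqrt2$ and $\mathbb E_P[Zf(Z)]=0$.

If $\delta\le1/5$, then $\mathbb E_Qf(Z)\ge1/2$. The function $2zf(z)$ has oscillation $4e^{-1/2}$, so $\delta\ge m/13$. In all cases, $\delta\ge\min\{1/5,m/13\}$.

By data processing, $\delta\le\mathbb E_\psi\mathrm{Adv}_T$. Some realization of $\psi$ is therefore the required trigger. ∎

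## B Proof Details for Section 5: Identify the Least Vulnerable Datasets

### B.1 Proof of Theorem 4

Say that $X$ has *Poincaré constant* $\Gamma$ if $\operatorname{Var}h(X)\le\Gamma\,\mathbb E|\nabla h(X)|^2$ for all smooth bounded $h$ with bounded gradient. By tensorization of variance, a vector with independent coordinates inherits their common constant.

**Lemma 3.** In the clean run with force (2), $w_t+F(w_t)$ has Poincaré constant $4r^2$ for every $t$, where $r=\sigma^2/b+2\sigma$.

*Proof.* The coordinates are independent copies of

$$Y_{t+1}=Y_t'+\sigma\xi_t,\qquad Y_t'=\operatorname{sign}(Y_t)(|Y_t|-b)_+.$$

We show by induction that, for $t\ge1$, the density $p_t$ of $Y_t$ is symmetric and unimodal, and

$$p_t(y)\ge\Pr(Y_t>y)/r\qquad(y\ge0).$$

Under this hypothesis, $Y_t'$ has an atom of mass $m=\Pr(|Y_t|\le b)$ at zero and density $q(y)=p_t(|y|+b)$ elsewhere. It satisfies

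$$q(y)\ge\Pr(Y_t'>|y|)/r,\qquad \Pr(|Y_t'|\le x)\le m(1+x/b). \tag{12}$$

The second inequality uses unimodality. Both also hold for $t=0$, with $m=1$ and $q=0$, which starts the induction.

By (12) and symmetry, for $y\ne0$,

$$q(y)-\Pr(Y_t'>y)/r\ge-\mathbf 1_{y<0}\,\frac mr\left(1+\frac{|y|}b\right).$$

Convolve with the $N(0,\sigma^2)$ density $\phi$. For $x,y\ge0$ we have $\phi(y+x)\le\phi(y)e^{-x^2/(2\sigma^2)}$. Hence, for $y\ge0$,

$$\begin{aligned}
p_{t+1}(y)-\frac{\Pr(Y_{t+1}>y)}r&\ge m\phi(y)-\frac mr\int_0^\infty\left(1+\frac xb\right)\phi(y+x)\,dx\\
&\ge m\phi(y)\left(1-\frac{\sigma\sqrt{\pi/2}+\sigma^2/b}r\right)\ge0.
\end{aligned}$$

Convolution preserves symmetric unimodality, so the induction is complete.

Now let $h(0)=0$. Integration by parts and (12) give

$$\int_0^\infty h^2q=2\int_0^\infty hh'\Pr(Y_t'>y)\,dy\le2r\int_0^\infty|hh'|\,q.$$

By Cauchy–Schwarz, $\int_0^\infty h^2q\le4r^2\int_0^\infty(h')^2q$. The negative half-line is identical, and the atom contributes nothing to $\mathbb Eh^2$. Tensorization finishes the proof. ∎

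**Lemma 4.** Suppose $w_t+F(w_t)$ has Poincaré constant $\Gamma>0$ for all $t$ in the clean run, and

$$\kappa^2:=4(e^{1/\sigma^2}-1)(1+\Gamma/\sigma^2)<1.$$

Then every attack satisfies $\chi^2(Q_T\|P_T)\le\kappa^2/(1-\kappa^2)$ for all $T$.

*Proof.* Write $\chi_t^2=\chi^2(Q_t\|P_t)$ and $m_t=w_t+F(w_t)$. Take a bounded $h$ with $\operatorname{Var}_{P_T}h\le1$. Let $h_t(w)$ be the expectation of $h(w_T)$ under clean training started from $w_t=w$. Define

$$U_t(m)=\mathbb E\,h_{t+1}(m+\sigma\xi),\qquad s_t(m)^2=\operatorname{Var}h_{t+1}(m+\sigma\xi),\qquad V_t=\operatorname{Var}_{P_t}h_t.$$

Then $h_t(w_t)=U_t(m_t)$ and $V_{t+1}-V_t=\mathbb E_Ps_t(m_t)^2$.

Since $\sigma\nabla U_t(m)=\mathbb E[\xi\,h_{t+1}(m+\sigma\xi)]$, Bessel's inequality gives $\sigma|\nabla U_t|\le s_t$. The Poincaré inequality then yields $V_t\le(\Gamma/\sigma^2)(V_{t+1}-V_t)$. Therefore

$$V_{T-j}\le\rho^{2j},\qquad \rho^2=\frac{\Gamma}{\Gamma+\sigma^2}.$$

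By Cauchy–Schwarz and summation by parts,

$$\Big(\sum_{t<T}\sqrt{V_{t+1}-V_t}\Big)^2\le\frac1{1-\rho}\sum_{j<T}\rho^{-j}(V_{T-j}-V_{T-j-1})\le\frac{1+\rho}{1-\rho}\le4\Big(1+\frac\Gamma{\sigma^2}\Big). \tag{13}$$

For $|g|\le1$, the Gaussian likelihood ratio gives

$$|U_t(m+g)-U_t(m)|\le\sqrt{e^{1/\sigma^2}-1}\ s_t(m).$$

Telescoping along the attacked run,

$$\begin{aligned}
|\mathbb E_{Q_T}h-\mathbb E_{P_T}h|&\le\sum_{t<T}\mathbb E_Q|U_t(m_t+g_t)-U_t(m_t)|\\
&\le\sqrt{e^{1/\sigma^2}-1}\ \sum_{t<T}\sqrt{1+\chi_t^2}\,\sqrt{V_{t+1}-V_t}.
\end{aligned}$$

The supremum of the left side over $h$ is $\chi_T$. By (13), $\chi_T^2\le\kappa^2(1+\max_{t<T}\chi_t^2)$. The claim follows by induction from $\chi_0=0$. ∎

*Proof of Theorem 4.* By (3) and Pinsker's inequality, $\mathrm{Adv}_T\le\min\{1,\sqrt T/(2\sigma)\}$ on every dataset.

It remains to show $\mathrm{Adv}_T\le20x$, where $x=1/\sigma+\mu_*$. We may assume $x\le1/20$, which also excludes least squares with $n<d$. Then $e^{1/\sigma^2}-1\le2/\sigma^2$, and Lemma 3 gives

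$$\kappa\le\frac{\sqrt8}\sigma\left(5+\frac{2\sigma}b\right)\le15x\le\frac34.$$

By Lemma 4, $\mathrm{Adv}_T\le\chi_T/2\le\kappa\le15x$. The lower bound is Theorem 1. ∎

### B.2 Proof of Theorem 5

The lower bound is Theorem 2(b). For the upper bound, fix

$$0<\lambda<\lambda_*:=\frac2{1+\sigma^2\mu^2}\le1,$$

and put $\beta=1-\lambda$ and $R=n/\lambda$. The dataset of Section 5.2 has

$$F(w)=-\lambda w+e(w),\qquad |e(w)|=\lambda(|w|-R)_+.$$

**Clipping is rare, uniformly in time.** Consider (1) with any adapted drift of norm at most 2, and let $r_t=|w_t|$. Since $|w_t+F(w_t)|\le\beta R+(r_t-R)_+$,

$$\mathbb E[r_{t+1}\mid\text{past}]\le\sqrt{\beta^2R^2+\sigma^2d}+(r_t-R)_++2.$$

We have $\sigma^2d/R^2\to\lambda^2\sigma^2\mu^2<1-\beta^2$. So for large $n$ the square root is at most $R-c'n$, where $c'>0$ depends only on $\lambda,\sigma,\mu$. Gaussian concentration gives

$$\mathbb E[e^{r_{t+1}-R}\mid\text{past}]\le\delta_n(1+e^{r_t-R}),\qquad \delta_n=e^{-c'n+2+\sigma^2/2}.$$

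Once $\delta_n\le1/2$, induction gives $\mathbb Ee^{r_t-R}\le2\delta_n$ for all $t\ge1$. Since $x_+^2\le e^x$ and $e(w_0)=0$,

$$\|e(w_t)\|\le\sqrt{2\delta_n}\qquad\text{for all }t\ge0. \tag{14}$$

**Rescheduling the attack.** Fix $T$ and an attack $(g_t)$. For $0\le t<T$, let

$$p_t=\beta^{T-1-t},\qquad \alpha_t=p_t\,\frac{\sum_sp_s}{\sum_sp_s^2}.$$

The $\alpha_t$ increase and satisfy

$$\alpha_t\le2,\qquad \sum_tp_t(1-\alpha_t)=0,\qquad \sum_t\alpha_t^2\le\frac{2-\lambda}\lambda.$$

Define $z_0=0$ and $z_{t+1}=\beta z_t+1-\alpha_t$. Then $p_tz_{t+1}=\sum_{s\le t}p_s(1-\alpha_s)$. These partial sums first rise and then fall to zero, so $z_t\ge0$ and $z_T=0$.

Starting from $\Delta_0=0$, let $h_t$ be the projection of $\beta\Delta_t+g_t$ onto the ball of radius $\alpha_t$, and put

$$\Delta_{t+1}=\beta\Delta_t+g_t-h_t.$$

By induction $|\Delta_t|\le z_t$, so $\Delta_T=0$.

Let $w'$ follow (1) with drift $h_t$ and the same noise as $w$. Subtracting the recursions gives

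$$w_T-w_T'=\sum_{t<T}p_t\big(e(w_t)-e(w_t')\big).$$

This vector is determined before $\xi_{T-1}$ is drawn. By (14), its $L^2$ norm is at most $2\sqrt{2\delta_n}/\lambda$. Adding it to $h_{T-1}$ makes $w_T'=w_T$. Applying (3) to this modified drift,

$$\mathrm{KL}_T\le\frac1{2\sigma^2}\left(\sqrt{\frac{2-\lambda}\lambda}+\frac{2\sqrt{2\delta_n}}\lambda\right)^2.$$

The bound is uniform over horizons and attacks. Let $n\to\infty$ and then $\lambda\uparrow\lambda_*$. Since $(2-\lambda_*)/\lambda_*=\sigma^2\mu^2$, the limit is $\mu^2/2$. ∎
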